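# Asymptotic Sufficiency of Support Points for Density Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support points and conditional support points replace $N$ observations by $n$ representative points. The existing guarantee for density regression with conditional support points is that of a random subsample of size $n$. We show that much more information survives, because the optimality conditions of the points reveal averages over the full data. Consider any identifiable regular parametric model with a compact parameter set, whose laws are mutually absolutely continuous, atomless and have bounded second moments. Support points are then asymptotically sufficient as soon as $n\to\infty$, however slowly: they can be turned into $N$ observations whose law approaches that of the full data in total variation. Conditional support points share this property in regular parametric regression, when the covariate distribution is known and the partition is suitably refined. Next, consider joint densities on $[0,1]^D$ that are bounded away from zero and lie in a Sobolev ball of order $m>D/2$, and let $n\ll N/\log N$. Support points computed with a uniform margin around the cube give a density regression error of order $n^{-2m/D}+N^{-2m/(2m+D)}$. They are asymptotically sufficient for the whole class if $m>D$ and $n\gg N^{3D/(2m+D)}$. Without the margin, both results hold with weaker exponents.

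*Keywords:* Data reduction; Density regression; Energy distance; Le Cam deficiency; Spatial rank; Support points.

## 1 Introduction

Density regression estimates the whole conditional law of a response $Y$ given covariates $X\in\mathbb R^d$. One data set is usually put to many uses: several models are fitted, forecasts are scored, hypotheses are tested and intervals are reported. When the data are reduced before these analyses are chosen, it is important to know which of them can still be carried out at their original accuracy.

Many reduction methods are available. Optimal subsampling targets a model specified in advance (Wang, Zhu and Ma, 2018; Wang, Yang and Stufken, 2019). Support points (Mak and Joseph, 2018) and kernel thinning (Dwivedi and Mackey, 2024) approximate the empirical distribution, and supervised compression has been studied by Gong, Choi and Dwivedi (2024) and Broadbent et al. (2025). For Hölder densities of order $m$ in dimension $D$, Turner, Liu and Rigollet (2021) showed that the best squared error attainable from $n$ of the $N$ observations is of order $(n\log N)^{-2m/D}+N^{-2m/(2m+D)}$. They attain it by encoding an estimate in the choice of the subset, and approach it with purpose-built weights. Short approximately sufficient statistics have likewise been constructed for a given parametric family (Hayashi and Tan, 2018).

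Our starting point is the work of Chen and Zhang (2022). They compute support points of the response within the cells of a covariate partition, and pass the result to a penalized likelihood estimator. For Sobolev smoothness $m$ and $D=d+1$, their error bound is $n^{-2m/(2m+D)}$. This is also the rate of uniform subsampling, and it reaches the full-data rate only when $n\asymp N$. It leaves open how much of the information in the $N$ observations the representative points contain.

We answer this question for the points themselves, which are computed without reference to a model or a smoothness level. There are three main results.

1. In regular parametric models, under the conditions of Theorem 1, any diverging number of support points is asymptotically sufficient. Every test, interval and estimator based on the full data can then be matched. The same holds for conditional support points when the covariate law is known and the partition is suitably refined.
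2. Suppose the joint density on the unit cube is bounded away from zero and has Sobolev smoothness $m>D/2$. If a uniform margin is added around the cube, then $n\asymp N^{D/(2m+D)}$ support points give the full-data rate for density regression (Theorem 3). There is no upper limit on $m$.
3. For the same class with $m>D$, these points are asymptotically sufficient when $N^{3D/(2m+D)}\ll n\ll N/\log N$ (Theorem 4). Without the margin the exponent is larger, but it still tends to zero as $m\to\infty$.

The gain comes from reading the points as estimating equations. Conditional support points are sample quantiles within cells, and a sample quantile records the exact value of the full empirical distribution function at one location. We use the multivariate counterpart: support points record the *spatial rank function* of the full data at $n$ locations, with error at most $1/N$.

Several ingredients have precedents. In one dimension, the approximate sufficiency of sparse order statistics is classical (Reiss, 1989, Chapter 10), and our result for conditional support points is close to that theory. Spatial ranks and the recovery of a law from them were studied by Chaudhuri (1996), Koltchinskii (1997) and Konen (2025). Chen et al. (2025) observed that stationary points of a smooth kernel discrepancy integrate the kernel derivatives exactly, and deduced that their integration error is of smaller order than the discrepancy. Colasanto et al. (2026) determined the order of the minimal energy distance. The passage from local to global sufficiency through a discretized estimator is due to Le Cam (1986). To our knowledge, neither the sufficiency of multivariate support points nor the rate in Theorem 3 has been established for them before.

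Section 2 introduces the balance equations and the sufficiency criterion. Section 3 gives the decoding algorithm. Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Support points

Let $W_i=(X_i,Y_i)\in\mathbb R^D$, $i=1,\dots,N$, be independent with law $P$, where $D=d+1\ge2$. Let $\mathbb P_N$ be their empirical measure. We write $\omega g=\int g\,d\omega$, and identify a density with its measure. For a signed measure $\omega$ with total mass zero and finite first moment, put

$$\mathcal E(\omega)=-\iint|w-w'|\,d\omega(w)\,d\omega(w').$$

This quantity is positive unless $\omega=0$ (Székely and Rizzo, 2013). The *support points* of a probability measure $\mu$ are points $Z=(z_1,\dots,z_n)$ in $\mathbb R^D$ whose empirical measure $\nu$ minimizes the energy distance $\mathcal E(\mu-\nu)$. Any measurable rule may be used to choose among minimizers.

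For *conditional support points*, fix a partition $B_1,\dots,B_K$ of the covariate space, and let $N_k$ be the number of observations in $B_k$. In each nonempty cell, compute $n_k=\lceil nN_k/N\rceil$ support points of the responses. For ordered points on the line, the criterion is a sum of check losses. The $j$th point $y_{kj}$ is therefore a sample quantile of level $(2j-1)/(2n_k)$. In this case $Z$ denotes the array $(y_{kj})$ with its cell labels. Chen and Zhang (2022) also attach a covariate to each point, which we shall not need.

### 2.2 Balance equations

Let $\sigma(w)=w/|w|$, with $\sigma(0)=0$. The potential and the spatial rank function of $\omega$ are

$$U_\omega(z)=\int|z-w|\,d\omega(w),\qquad G_\omega(z)=\int\sigma(z-w)\,d\omega(w).$$

**Proposition 1.** *Let $Z$ be support points of a probability measure $\mu$ with finite mean, and let $z\in Z$.*

*(a) For all $w\in\mathbb R^D$, $U_{\mu-\nu}(w)\ge U_{\mu-\nu}(z)-|w-z|/n$.*

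*(b) $|G_\mu(z)-G_\nu(z)|\le\mu(\{z\})$.*

*(c) Every signed measure $\omega$ with total mass zero and finite first moment satisfies $\mathcal E(\omega)=-2\int w\cdot G_\omega(w)\,d\omega(w)$. Hence $\omega=0$ if $G_\omega$ vanishes on the support of $\omega$.*

The vector $G_\nu(z)$ can be computed from $Z$. For $\mu=\mathbb P_N$ and distinct observations, part (b) thus reveals $nD$ full-data averages to within $1/N$. Part (c) will show that averages of this form miss no direction in a model.

### 2.3 Asymptotic sufficiency

For a model $\mathcal P$, the deficiency of the reduction $Z$ is

$$\delta_N(\mathcal P)=\inf_R\ \sup_{P\in\mathcal P}\ \mathrm{TV}\{\text{law of }R(Z)\text{ under }P,\ P^N\}.$$

Here $R$ ranges over randomized maps that turn $Z$ into $N$ points of $\mathbb R^D$. Such a map may depend on $\mathcal P$ and on the reduction rule, but not on $P$.

We call $Z$ *asymptotically sufficient* if $\delta_N(\mathcal P)\to0$. Any full-data procedure can then be applied to $R(Z)$. Its level, power, coverage, and risk under any loss bounded by one change by $o(1)$, uniformly over procedures and over $\mathcal P$.

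## 3 Algorithm

For nonparametric estimation, let the data lie in $\Omega=[0,1]^D$. Write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\Omega)$, and put

$$\|\omega\|_{-s}=\sup\{\omega\varphi:\|\varphi\|_s\le1\}.$$

Fix a margin width $a\ge0$. Let $Q=[-a,1+a]^D$, $Q'=[-a/2,1+a/2]^D$ and

$$\mu=|Q|^{-1}\big(\mathbb P_N+\text{Lebesgue measure on }Q\setminus\Omega\big).\tag{3.1}$$

The choice $a=0$ gives the ordinary support points of the data. A positive margin keeps the data away from the boundary of the target, and its share of the mass can be any small fixed number. Define

$$\gamma=\frac1D\quad\text{if }a>0,\qquad \gamma=\frac{D+1}{D(2D+1)}\quad\text{if }a=0.$$

**Algorithm 1.** *Density regression by decoding support points.* Fix an integer $q\ge\max(m,D)$ and sufficiently large constants $A_1,A_2$.

*Step 1.* Compute $n$ support points $Z$ of $\mu$, and discard the data.

*Step 2.* Divide $Q'$ into equal cubes $c$ of side $h\in[A_1n^{-\gamma},2A_1n^{-\gamma}]$. Choose a point $z_c\in Z$ in each cube, and compute

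$$R_c=|Q|\,G_\nu(z_c)-\int_{Q\setminus\Omega}\sigma(z_c-w)\,dw.$$

*Step 3.* Divide $\Omega$ into equal cells of side $b\in[A_2h,2A_2h]$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $q$ on each cell. Set

$$\widehat P=\operatorname*{argmin}_{g\in\mathcal S,\ \int g=1}\ \sum_c|G_g(z_c)-R_c|^2.$$

If some cube in Step 2 is empty, let $\widehat P$ be uniform.

*Step 4.* For $m>D/2$ and a finite signed measure $\omega$, define the smoothing spline

$$f_\lambda[\omega]=\operatorname*{argmin}_{g\in H^m(\Omega)}\big\{\|g\|_0^2-2\omega g+\lambda\|g\|_m^2\big\}.$$

Truncate $f_\lambda[\widehat P]$ to $[1/L,L]$, with $L$ as in Section 4.2. Normalize it in $y$ to obtain $\widehat f(y\mid x)$.

Only Step 1 uses the data, and it does not involve $m$, $q$ or $\lambda$. Step 3 is a linear least squares problem with $O(n)$ equations and unknowns. Its output $\widehat P$ stands in for $\mathbb P_N$ downstream.

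## 4 Theoretical Properties

### 4.1 Sufficiency in parametric models

Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$ have densities $f_\theta$ with respect to a $\sigma$-finite measure, where $\Theta\subset\mathbb R^p$ is compact. We call $\mathcal P$ *regular* if:

- the laws $P_\theta$ are distinct and mutually absolutely continuous;
- $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable into $L_2$ on an open set containing $\Theta$;
- the Fisher information $I(\theta)$ is nonsingular.

**Theorem 1.** *Let $\mathcal P$ be regular, and let $n\to\infty$ as $N\to\infty$. Then $\delta_N(\mathcal P)\to0$ in each of the following cases.*

*(a) $Z$ consists of the support points of $\mathbb P_N$, each $P_\theta$ is atomless, and $\sup_\theta P_\theta|W|^2<\infty$.*

*(b) $Z$ consists of the conditional support points, and $P_\theta(dx,dy)=P_X(dx)f_\theta(y\mid x)\,dy$ for a fixed law $P_X$. The partitions are nonrandom, the diameter of the cell containing $X$ tends to zero in probability, $K=o(n)$ and $K=o(N^{1/3})$.*

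Part (a) imposes no relation between $n$ and $N$. For example, the same $\log\log N$ points are asymptotically sufficient for every model covered by the theorem. The support may be unbounded, disconnected or of lower dimension, so a discrete response with continuous covariates is allowed. The covariate law must be known or be part of the parametric model. Part (b) covers the choice $K=n^{3/5}$ of Chen and Zhang (2022) when $n=o(N^{5/9})$ and the cells shrink.

### 4.2 Error convergence rate

For an integer $m\ge0$ and $L>1$, let $\mathcal F_m$ be the set of joint densities on $\Omega$ with $1/L\le f\le L$ and $\|f\|_m\le L$. For the rest of this section, $Z$ is computed from (3.1), and we assume

$$n\to\infty,\qquad n\log N=o(N).\tag{4.1}$$

All probability statements are uniform over $f\in\mathcal F_m$. Constants, including $A_1$ and $A_2$, depend only on $D,a,L,m,q$.

We first need a quantitative space-filling property. It ensures that Step 2 finds a point in every cube.

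**Lemma 1.** *Under (4.1), with probability tending to one, every $w\in Q$ satisfies*

$$\operatorname{dist}(w,Z)\le C\min\left\{n^{-\frac{D+1}{D(2D+1)}},\ \frac{n^{-1/D}}{\operatorname{dist}(w,\partial Q)}\right\}.$$

The order $n^{-1/D}$ in the interior is the best possible for $n$ points. The next result compares the decoded measure with the discarded sample itself. Put $\alpha=(D+1)/2$.

**Theorem 2.** *Assume (4.1). Let $s=\alpha$, or let $s=D$ and $a>0$. Then*

$$\|\widehat P-\mathbb P_N\|_{-s}=O_p\big(h^{s-D/2}N^{-1/2}+h^{s+m}\big).$$

*In particular, if $a>0$, then $\|\widehat P-\mathbb P_N\|_{-D}=O_p\{(nN)^{-1/2}+n^{-1-m/D}\}$.*

With a margin, all smooth sample averages are therefore recovered to within $o_p(N^{-1/2})$ once $n^{1+m/D}\gg N^{1/2}$. The case $m=0$ requires no smoothness of the density.

We measure the density regression error by the two criteria of Chen and Zhang (2022). One is the symmetrized Kullback–Leibler distance, $\mathrm{SKL}$, between $\widehat f(\cdot\mid X)$ and $f(\cdot\mid X)$, averaged over $X$. The other is the excess continuous ranked probability score,

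$$D_2^2=\mathbb E_X\int\{\widehat F(y\mid X)-F(y\mid X)\}^2\,dy.$$

**Theorem 3.** *Assume (4.1), $m>D/2$ and $h^{2m}\le\lambda\le1$. Put $r_\lambda=N^{-1}\lambda^{-D/(2m)}+\lambda$. Then*

$$\|f_\lambda[\mathbb P_N]-f\|_0^2=O_p(r_\lambda),\qquad \|f_\lambda[\widehat P]-f_\lambda[\mathbb P_N]\|_0^2=O_p\big(h\lambda^{-1/(2m)}r_\lambda\big).$$

*For $\lambda=\max\{h^{2m},N^{-2m/(2m+D)}\}$, the estimator of Algorithm 1 satisfies*

$$\mathrm{SKL}+D_2^2=O_p\big(n^{-2m\gamma}+N^{-2m/(2m+D)}\big).$$

With a margin, the first term is $n^{-2m/D}$, and the full-data rate is reached at $n\asymp N^{D/(2m+D)}$. For $n$ of larger order, the reduced-data fit differs from the full-data fit by less than the order of that rate.

With or without a margin, $n^{-2m\gamma}$ is of smaller order than $n^{-2m/(2m+D)}$. Unlike Chen and Zhang (2022), however, we assume smoothness of the joint density, and hence of the covariate density.

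### 4.3 Sufficiency in nonparametric models

Recovering one estimator is weaker than retaining all the information. The stronger property also holds with polynomially fewer points than observations.

**Theorem 4.** *Assume (4.1) and $m>D$. Let $c_*=3D$ if $a>0$, and $c_*=D(2D+1)^2/(D+1)$ if $a=0$. If*

$$n\big/N^{c_*/(2m+D)}\to\infty,$$

*then $\delta_N(\mathcal F_m)\to0$.*

In particular, fix any $\varepsilon\in(0,1)$. The same $N^\varepsilon$ ordinary support points are asymptotically sufficient for every class $\mathcal F_m$ with $m$ large enough.

The proofs for support points use global optimality only through Proposition 1(a) and an upper bound on the energy distance. They therefore cover any configuration that cannot be improved by relocating one point, provided its energy distance is $o_p(1)$ for Theorem 1(a), or $O(n^{-1-1/D})$ for Theorems 2–4.

## 5 Conclusion

Support points carry nearly exact values of the spatial rank function of the full data. In regular parametric models, a diverging number of these values is asymptotically sufficient. For smooth positive densities on a cube, a number of order $N^{O(1/m)}$ gives the full-data estimation rate and, with a larger constant in the exponent, sufficiency.

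Several questions remain. We do not claim that the exponents in Theorem 4 are optimal, and we do not know whether the margin is needed for the rate $n^{-2m/D}$. Our nonparametric results concern joint support points only. Finally, the maps that regenerate a full sample draw from conditional laws, and we do not give an efficient way to simulate them.

## Supplementary Material

We write $\lesssim$ for inequality up to a constant, and $\mathbb G_N=\sqrt N(\mathbb P_N-P)$, where $P$ is the sampling law.

Let $\mathcal A$ be the positive multiple of $(-\Delta)^\alpha$ for which $\mathcal A(-|\cdot|)$ is the unit mass at zero. Thus $\mathcal AU_\omega=-\omega$. For a Schwartz function $\varphi$ we have $\mathcal A\varphi(w)=O(|w|^{-2D-1})$, so $\mathcal A$ acts by duality on functions of at most linear growth.

The energy $\mathcal E(\omega)$ is a constant multiple of $\int|\widehat\omega(\xi)|^2|\xi|^{-D-1}d\xi$ (Székely and Rizzo, 2013). By the Cauchy–Schwarz inequality,

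$$|\omega\varphi|^2\lesssim\mathcal E(\omega)\langle\varphi,\mathcal A\varphi\rangle,\qquad |U_\omega(w)-U_\omega(w')|^2\le2\mathcal E(\omega)|w-w'|.\tag{S.1}$$

The coordinates of $\sigma(z-\cdot)$, $z\in\mathbb R^D$, have semialgebraic subgraphs of bounded complexity. They therefore form a bounded VC class. We use two standard facts about such classes (van der Vaart and Wellner, 1996, Theorems 2.8.3 and 2.14.1). The process $\mathbb G_N$ is asymptotically $L_2(P)$-equicontinuous, uniformly in $P$. Also, $\mathbb E\sup_g|\mathbb G_Ng|^2\lesssim PF^2$ for any envelope $F$.

### S1 Proof of Proposition 1

Moving the point $z$ to $w$ changes the energy distance by

$$\frac2n\{U_{\mu-\nu}(w)-U_{\mu-\nu}(z)\}+\frac2{n^2}|w-z|.$$

This is nonnegative, which proves (a).

In (a), take $w=z+te$ for a unit vector $e$, divide by $t$, and let $t\downarrow0$. We obtain

$$e\cdot\{G_\mu(z)-G_\nu(z)\}+\mu(\{z\})-\nu(\{z\})\ge-1/n.$$

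Since $\nu(\{z\})\ge1/n$ and $e$ is arbitrary, (b) follows.

For (c), integrate the identity $|w-w'|=w\cdot\sigma(w-w')+w'\cdot\sigma(w'-w)$. ∎

### S2 Proof of Theorem 1

Let $\mathcal M$ be the following space of finite signed measures dominated by the $P_\theta$. In case (a), it consists of those with total mass zero and finite first moment. In case (b), it consists of those with zero covariate marginal. Convergence in measure refers to any one of the equivalent laws $P_\theta$.

**Lemma S1.** *There are functions $g_{l,\theta}$, $l\ge1$, continuous in measure with respect to $\theta$, and functions $\widehat g_l$ determined by $Z$, all bounded by $2$, with the following properties.*

*(i) For each $\theta$, we have $g_{l,\theta}P_\theta\in\mathcal M$. If $\omega\in\mathcal M$ and $\omega g_{l,\theta}=0$ for all $l$, then $\omega=0$.*

*(ii) Under any sequence $\theta_N\to\theta_0$, for each $l$,*

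$$P_{\theta_0}|\widehat g_l-g_{l,\theta_0}|=o_p(1),\qquad -\sqrt N\,P_{\theta_N}\widehat g_l=\mathbb G_Ng_{l,\theta_0}+o_p(1).$$

*Proof in case (a).* Let $l$ enumerate pairs $(t,i)$, where $t$ belongs to a countable dense subset of the common support and $i\le D$. Let $\widehat z$ be a support point nearest to $t$. Put

$$g_{l,\theta}=\sigma_i(t-\cdot)-P_\theta\sigma_i(t-\cdot),\qquad \widehat g_l=\sigma_i(\widehat z-\cdot)-\nu\sigma_i(\widehat z-\cdot).$$

Each $\omega\in\mathcal M$ is atomless, so $G_\omega$ is continuous. Property (i) follows from Proposition 1(c).

Comparison with $n$ independent draws from $\mathbb P_N$ gives $\mathcal E(\mathbb P_N-\nu)\le2\mathbb P_N|W|/n=o_p(1)$. Let $\varphi\ge0$ be a smooth bump supported near $t$, with $\varphi(t)>0$. By (S.1), $\nu\varphi\to P_{\theta_0}\varphi>0$ in probability. Hence $\widehat z\to t$ in probability.

The law $P_{\theta_0}$ is atomless, and $P_{\theta_N}\to P_{\theta_0}$ in total variation. Thus $\sigma(\widehat z-\cdot)-\sigma(t-\cdot)$ has $L_2(P_{\theta_N})$ norm $o_p(1)$. Proposition 1(b) gives $|\mathbb P_N\widehat g_l|\le1/N$. By equicontinuity,

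$$-\sqrt N\,P_{\theta_N}\widehat g_l=\mathbb G_N\widehat g_l+o(1)=\mathbb G_Ng_{l,\theta_0}+o_p(1).$$

In particular $P_{\theta_N}\widehat g_l=o_p(1)$, so the centering constant in $\widehat g_l$ converges to that in $g_{l,\theta_0}$. This proves (ii).

*Proof in case (b).* Let $l$ enumerate pairs $(v,\tau)$, where $v$ is the indicator of a rational box in $\mathbb R^d$ and $\tau\in(0,1)$ is rational. Put

$$g_{l,\theta}(x,y)=v(x)\big[1\{F_\theta(y\mid x)\le\tau\}-\tau\big].$$

Given $X$, the variable $F_\theta(Y\mid X)$ is uniform under $P_\theta$. This gives conditional mean zero and continuity in measure. If $\omega\in\mathcal M$ annihilates all these functions, its image under $(x,y)\mapsto(x,F_\theta(y\mid x))$ is zero. The conditional quantile function inverts this map almost surely, so $\omega=0$. This proves (i).

Let $\pi_k=P_X(B_k)$, and let $v_k$ be the $P_X$-average of $v$ on $B_k$. In cell $k$, let $y_k$ be the conditional support point whose level $\tau_k$ is nearest to $\tau$. In an empty cell, put $y_k=0$ and $\tau_k=\tau$. Define

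$$\widehat g_l(x,y)=v_k\{1(y\le y_k)-\tau_k\},\qquad x\in B_k.$$

Since $|\tau_k-\tau|\le1/n_k$ in nonempty cells,

$$\sum_k(N_k/N)|\tau_k-\tau|\le K/n\to0.\tag{S.2}$$

Let $F_k$ be the distribution function of $Y$ given $X\in B_k$ under $\theta_N$, and let $u_k=F_k(y_k)$. Given the cell labels,

$$e_k(u)=\sum_{X_i\in B_k}\big[1\{F_k(Y_i)\le u\}-u\big]$$

is an unnormalized uniform empirical process. The quantile property gives $|e_k(u_k)+N_k(u_k-\tau_k)|\le1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $(1+N_k)^{1/2}|u_k-\tau_k|$ has uniformly sub-Gaussian tails.

The maximal inequality gives $\mathbb E\sup_{|u-\tau_k|\le t}|e_k(u)-e_k(\tau_k)|^2\lesssim N_kt$. Split according to the integer part of $N_k^{1/2}|u_k-\tau_k|$ and apply Cauchy–Schwarz. This yields the Bahadur-type bound

$$\mathbb E|e_k(u_k)-e_k(\tau_k)|\lesssim N_k^{1/4},$$

still conditionally on the labels. Unconditionally,

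$$\mathbb E\{|N_k-N\pi_k|\,|u_k-\tau_k|\}\lesssim(N\pi_k)^{1/2}\{\mathbb E(1+N_k)^{-1}\}^{1/2}\le1.$$

Summing over the cells, we obtain

$$-NP_{\theta_N}\widehat g_l=-\sum_kv_kN\pi_k(u_k-\tau_k)=\sum_kv_ke_k(\tau_k)+O_p(K+K^{3/4}N^{1/4}).$$

The remainder is $o_p(\sqrt N)$. Replacing each $\tau_k$ by $\tau$ in the last sum causes a centered error whose conditional variance is at most $NK/n$, by (S.2). Thus

$$-\sqrt NP_{\theta_N}\widehat g_l=\mathbb G_Ng_N+o_p(1),\qquad g_N=v_k\big[1\{F_k(y)\le\tau\}-\tau\big]\ \text{ on }B_k.$$

Because the cells shrink, cell averages of an integrable function converge in $L_1$. Apply this to $v$ and to the $L_1(dy)$-valued function $x\mapsto f_{\theta_0}(\cdot\mid x)$. Together with $P_{\theta_N}\to P_{\theta_0}$, it shows that $g_N\to g_{l,\theta_0}$ in $L_2(P_{\theta_N})$. Finally,

$$P_{\theta_N}|\widehat g_l-g_N|\lesssim\sum_k\pi_k(|u_k-\tau_k|+|\tau_k-\tau|)=O_p\{(K/N)^{1/2}+K/n\}.$$

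This proves (ii). ∎

**A preliminary estimator.** Write $\dot\ell_\theta$ for the score. Let $\mathcal N\subset\mathcal M$ consist of the measures

$$\frac{P_\theta-P_{\theta'}}{|\theta-\theta'|}\quad(\theta\ne\theta'),\qquad (u\cdot\dot\ell_\theta)P_\theta\quad(|u|=1).$$

The map $\theta\mapsto f_\theta$ is continuously differentiable into $L_1$, so $\mathcal N$ is compact in total variation. By regularity it does not contain zero. Property (i) and compactness of $\mathcal N\times\Theta$ give $J<\infty$ and $c>0$ such that

$$\max_{l\le J}|\omega g_{l,\theta}|\ge2c\qquad\text{for all }\omega\in\mathcal N,\ \theta\in\Theta.$$

Let $\Theta_N$ be a maximal $N^{-1/2}$-separated subset of $\Theta$. Let $\widehat\theta$ minimize $\max_{l\le J}|P_\theta\widehat g_l|$ over $\Theta_N$.

Suppose the true parameters satisfy $\theta_N\to\theta_0$. By (ii) and compactness, $\sup_{\omega\in\mathcal N}|\omega(\widehat g_l-g_{l,\theta_0})|=o_p(1)$. Hence, with probability tending to one,

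$$\max_{l\le J}|(P_\theta-P_{\theta_N})\widehat g_l|\ge c|\theta-\theta_N|\qquad\text{for all }\theta\in\Theta.$$

By (ii), the criterion is $O_p(N^{-1/2})$ at $\theta_N$ and at its nearest grid point. Therefore $\widehat\theta-\theta_N=O_p(N^{-1/2})$.

**Conditional laws at nearby parameters.** Let $\mathsf K_\theta(\cdot\mid Z)$ be the conditional law of the full sample given $Z$. Take $\theta'_N\to\theta_0$ with $\sqrt N(\theta_N-\theta_N')\to u$, and let $\Lambda_N=dP^N_{\theta_N}/dP^N_{\theta_N'}$. Regular models are uniformly locally asymptotically normal (Bickel et al., 1993, Proposition 2.1.2). That is, under $\theta_N'$,

$$\log\Lambda_N=\mathbb G_N(u\cdot\dot\ell_{\theta_N'})-\tfrac12u^\top I(\theta_0)u+o_p(1),$$

and the first term converges in law to $N(0,u^\top I(\theta_0)u)$. The variables $\Lambda_N$ and their limit all have mean one, so $(\Lambda_N)$ is uniformly integrable.

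The set $\{g\in L_2(P_{\theta_0}):gP_{\theta_0}\in\mathcal M\}$ is a closed subspace containing the score. By (i), it is the closed span of the $g_{l,\theta_0}$. Choose a finite combination $g$ of these functions within $\varepsilon$ of $u\cdot\dot\ell_{\theta_0}$. Since $g$ is bounded and $\theta\mapsto\dot\ell_\theta f_\theta^{1/2}$ is continuous,

$$\limsup_N\|u\cdot\dot\ell_{\theta'_N}-g\|_{L_2(P_{\theta'_N})}\le\varepsilon.$$

By (ii), $\mathbb G_Ng$ is a function of $Z$ up to $o_p(1)$. Letting $\varepsilon\to0$ slowly, we find functions $\widetilde\Lambda_N(Z)\ge0$ with $\Lambda_N-\widetilde\Lambda_N=o_p(1)$. For every $M$,

$$\mathbb E|\Lambda_N-\mathbb E(\Lambda_N\mid Z)|\le2\mathbb E|\Lambda_N-\min(\widetilde\Lambda_N,M)|\le2\mathbb E(\Lambda_N-M)_++o(1),$$

with expectations under $\theta'_N$. Bayes' formula and uniform integrability now give

$$\mathbb E_{\theta_N}\mathrm{TV}\{\mathsf K_{\theta_N}(\cdot\mid Z),\mathsf K_{\theta'_N}(\cdot\mid Z)\}=\tfrac12\mathbb E_{\theta'_N}|\Lambda_N-\mathbb E_{\theta'_N}(\Lambda_N\mid Z)|\to0.\tag{S.3}$$

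**Regeneration.** Draw $R(Z)$ from $\mathsf K_{\widehat\theta}(\cdot\mid Z)$. Under $\theta_N\to\theta_0$, its total variation error is at most

$$\Pr(|\widehat\theta-\theta_N|>MN^{-1/2})+\sum_{\theta'}\mathbb E_{\theta_N}\mathrm{TV}\{\mathsf K_{\theta_N}(\cdot\mid Z),\mathsf K_{\theta'}(\cdot\mid Z)\}.$$

The sum is over $\theta'\in\Theta_N$ within $MN^{-1/2}$ of $\theta_N$. For fixed $M$ it has a bounded number of terms, and the largest tends to zero by (S.3) applied along subsequences. Letting $M\to\infty$ shows that the error tends to zero. Since $\Theta$ is compact, the convergence is uniform in $\theta$. ∎

### S3 Proof of Lemma 1

Put $r=n^{-1/D}$. Apply Bernstein's inequality on a grid whose side is a small multiple of $r$. By (4.1), with probability tending to one,

$$\rho^D\lesssim\mu\{B(w,\rho)\}\lesssim\rho^D\qquad(w\in Q,\ r\le\rho\le1).\tag{S.4}$$

The rest of the proof is deterministic.

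**The global bound.** We start with the usual stratified sampling argument; compare Colasanto et al. (2026). Divide $Q$ into cubes of side of order $r$, each of mass at least $1/n$, and order them so that consecutive cubes are adjacent. Cut $\mu$ in this order into $n$ pieces of mass $1/n$, splitting atoms if necessary. Each piece has diameter $O(r)$. Drawing one point independently from each piece gives expected energy distance $O(r/n)$. Thus

$$\mathcal E(\mu-\nu)\lesssim r^{D+1}.\tag{S.5}$$

Suppose $B(w,\rho)$ contains no support point, where $w\in Q$ and $2r\le\rho\le1$. Apply (S.1) to a bump on this ball. Then $\rho^{2D}\lesssim r^{D+1}\rho^{-1}$, which proves the first bound of the lemma. In particular,

$$\operatorname{dist}(w,Z)^2\lesssim r\qquad(w\in Q).\tag{S.6}$$

**A weighted inequality.** In the rest of this proof, Sobolev norms are over $\mathbb R^D$. Let

$$\beta(w)=(1+|w|^2/T^2)^{-(2D+1)/4},\qquad \mathcal Bu=\beta\,\mathcal A(u/\beta).$$

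We claim that $\mathcal B:H^\alpha\to H^{-\alpha}$ is bounded, and that

$$\langle u,\mathcal Bu\rangle\ge\tfrac12\langle u,\mathcal Au\rangle-C_0T^{-2\alpha}\|u\|_0^2,\tag{S.7}$$

with $C_0$ independent of $T$.

By scaling, it suffices to take $T=1$. With a smooth cutoff, split the convolution kernel of $\mathcal A$ into a compactly supported part and a remainder that is $O\{(1+|w|)^{-2D-1}\}$. We have $\beta(w)/\beta(w')\lesssim(1+|w-w'|)^{D+1/2}$. The remainder and its conjugate by $\beta$ are thus bounded on $L_2$, by Young's inequality.

The compactly supported part is a pseudodifferential operator of order $2\alpha$. Conjugation multiplies its kernel by $\beta(w)/\beta(w')$. This factor has bounded derivatives for bounded $w-w'$, and equals one on the diagonal. By the standard symbol calculus, conjugation changes the operator by one of order $2\alpha-1$.

Hence $\mathcal B$ is bounded, and $|\langle u,(\mathcal B-\mathcal A)u\rangle|\lesssim\|u\|_\alpha\|u\|_{\alpha-1}$. Interpolation gives (S.7).

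**Rescaling at a large hole.** Let $w_0$ maximize $\operatorname{dist}(w,Z)\operatorname{dist}(w,\partial Q)$ over $Q$. Put

$$\rho=\operatorname{dist}(w_0,Z),\qquad \delta=\tfrac12\operatorname{dist}(w_0,\partial Q),\qquad M=\rho\delta/r.$$

We must show that $M$ is bounded. Suppose that $M\to\infty$ along a sequence of instances satisfying (S.4). Then $t=r/\rho=\delta/M\to0$. By (S.6), $S=\delta/\rho=Mr/\rho^2\to\infty$.

Move $w_0$ to the origin, divide lengths by $\rho$, and divide masses by $\rho^D$. Keep the names $Z,\mu,\nu$, and write $U=U_{\mu-\nu}$. Each support point now has mass $\kappa=t^D\to0$. The following facts hold.

- The open unit ball contains no support point. By maximality, every point of $B(0,S)$ is within distance $2$ of $Z$.
- Every unit ball has $\mu$-mass $O(1)$, and $\mu\{B(0,1/2)\}\gtrsim1$.
- $U(w)\ge U(z)-\kappa|w-z|$ for all $w$ and all $z\in Z$.
- By (S.1) and (S.5), $|U(w)-U(w')|^2\le H|w-w'|$, where $H\lesssim t^{D+1}\rho^{-D}$. Thus $HS^{-D}\lesssim tM^{-D}\to0$.

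Define $\psi(w)=\max_{z\in Z}\{U(z)-\kappa|w-z|\}$. This function is $\kappa$-Lipschitz, is at most $U$, and equals $U$ on $Z$. Let $\chi$ be a smooth probability density supported in the unit ball, and put $V=U-\psi*\chi$. Then

$$V\ge-\kappa,\qquad |V|\le\kappa\ \text{ on }Z,\qquad \mathcal AV=\nu-\mu-e,\qquad |e|\lesssim\kappa.\tag{S.8}$$

Here $e=\psi*\mathcal A\chi$. Its bound holds because $\mathcal A\chi$ has integral zero and a finite first absolute moment.

Some support point has norm one, so $V(w)^2\lesssim\kappa^2|w|^2+H|w|$ for $|w|\ge1$. Put $u=\beta V$. For fixed $T$, since $D\ge2$,

$$\int_{|w|>S/2}u^2\lesssim T^{2D+1}(\kappa^2S^{1-D}+HS^{-D})\to0.\tag{S.9}$$

The function $V$ is locally in $H^\alpha$. Outside a compact set it is smooth, with linear growth and bounded derivatives. Hence $u\in H^\alpha$, and $\mathcal Bu=\beta(\nu-\mu-e)$.

**Coercivity.** For each unit lattice cube $c$ meeting $B(0,S/2)$, choose $z_c\in Z$ within distance $2$ of its center. Since $\alpha>D/2$, the oscillation of $u$ on a fixed enlargement of $c$ is controlled by the $H^{\alpha-1}$ norm of $\nabla u$ there. Summing over cubes gives

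$$\int_{|w|\le S/2}u^2\lesssim\sum_cu(z_c)^2+\|\nabla u\|_0^2+\langle u,\mathcal Au\rangle.$$

The sum is $O(\kappa^2T^D)$ by (S.8). As $\alpha>1$, we have $\|\nabla u\|_0^2\le\varepsilon\|u\|_0^2+C_\varepsilon\langle u,\mathcal Au\rangle$ for every $\varepsilon>0$. With (S.9), this yields

$$\|u\|_0^2\le C_1\langle u,\mathcal Au\rangle+o(1),$$

where $C_1$ is independent of $T$. Fix $T\ge1$ with $C_0C_1T^{-2\alpha}\le1/4$. Then (S.7) gives

$$\|u\|_\alpha^2\lesssim\langle u,\mathcal Bu\rangle+o(1).\tag{S.10}$$

**The contradiction.** We pair $\mathcal Bu=\beta(\nu-\mu-e)$ with three functions in $H^\alpha$. Pairing with $\beta$ gives $\int\beta^2d\nu\lesssim1+\|u\|_\alpha$. Pairing with $u$ and using (S.8) gives

$$\langle u,\mathcal Bu\rangle\le\kappa\int\beta^2\,d(\nu+\mu)+C\kappa\|u\|_0\lesssim\kappa(1+\|u\|_\alpha).$$

By (S.10), $\|u\|_\alpha\to0$.

Finally, pair with $\varphi/\beta$, where $\varphi\ge0$ is a smooth bump supported in the open unit ball and equal to one on $B(0,1/2)$. Since $\nu\varphi=0$, we get $\mu\varphi\lesssim\|u\|_\alpha+\kappa\to0$. This contradicts $\mu\{B(0,1/2)\}\gtrsim1$. ∎

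### S4 Proof of Theorem 2

Throughout, $s$ is as in the theorem.

**Lemma S2.** *For $v\in L_2(Q')$, and for $g\in L_2(\Omega)$ with $\int g=0$,*

$$\|G_v\|_{H^D(Q')}\lesssim\|v\|_{L_2(Q')},\qquad \|g\|_{-s}\lesssim\|G_g\|_{H^{D-s}(Q')}.\tag{S.11}$$

*Proof.* The function $\sigma$ is homogeneous of degree zero and smooth away from the origin. A smooth truncation of it therefore has Fourier transform $O\{(1+|\xi|)^{-D}\}$. This gives the first bound.

Let $s=\alpha$, so that $D-s=\alpha-1$. By Sobolev extension, (S.1) and Poincaré's inequality,

$$\|g\|_{-\alpha}^2\lesssim\mathcal E(g)=-\int_\Omega gU_g\le\|g\|_{-\alpha}\inf_{c\in\mathbb R}\|U_g-c\|_\alpha\lesssim\|g\|_{-\alpha}\|G_g\|_{\alpha-1}.$$

Now let $s=D$ and $a>0$. Extend $\varphi\in H^D(\Omega)$ boundedly to a function supported in a fixed compact subset of the interior of $Q'$. Since $g=-\mathcal AU_g$ and $G_g=\nabla U_g$, the integral $\int g\varphi$ is a constant multiple of

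$$\int_{\mathbb R^D}G_g\cdot\nabla(-\Delta)^{\alpha-1}\varphi.$$

The second factor has $L_2$ norm $O(\|\varphi\|_D)$. Outside $Q'$ it is $O\{\|\varphi\|_D(1+|w|)^{-2D}\}$, and there $|G_g|\lesssim\|g\|_{-D-1}$. Thus

$$\|g\|_{-D}\lesssim\|G_g\|_{L_2(Q')}+\|g\|_{-D-1}.$$

Suppose the last term cannot be dropped. Then there are $g_j$ with $\|g_j\|_{-D}=1$ and $G_{g_j}\to0$ in $L_2(Q')$. By compact embedding, a subsequence converges in $H^{-D-1}(\mathbb R^D)$ to a distribution $g$ supported in $\Omega$. The last display shows that $g\ne0$.

However, $G_g$ vanishes in the interior of $Q'$, and it is real analytic on the connected set $\mathbb R^D\setminus\Omega$. It therefore vanishes everywhere. Then $U_g$ is constant and $g=-\mathcal AU_g=0$, a contradiction. ∎

By Lemma 1, if $A_1$ is large, every cube in Step 2 contains a support point with probability tending to one. We work on this event, and write

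$$[u]_h^2=h^D\sum_c|u(z_c)|^2.$$

**Lemma S3.** *If $A_2$ is large enough, every $g\in\mathcal S$ with $\int g=0$ satisfies $\|g\|_{-s}\lesssim h^{s-D}[G_g]_h$.*

*Proof.* We use a sampling inequality of the type in Wendland and Rieger (2005). Sobolev embedding on each cube shows that

$$\big|\,\|u\|_{L_2(Q')}-[u]_h\big|\lesssim\sum_{j=1}^Dh^j\|u\|_{H^j(Q')}.$$

By interpolation, the left side is at most $\frac12\|u\|_{L_2(Q')}+Ch^D\|u\|_{H^D(Q')}$. Hence, for $0\le t\le D$,

$$h^t\|u\|_{H^t(Q')}\lesssim[u]_h+h^D\|u\|_{H^D(Q')},\qquad [u]_h\lesssim\|u\|_{L_2(Q')}+h^D\|u\|_{H^D(Q')}.\tag{S.12}$$

For $g\in\mathcal S$, let $\varphi$ be $g$ multiplied on each cell by a rescaled fixed nonnegative bump. Equivalence of norms on polynomials gives $\int g\varphi\gtrsim\|g\|_0^2$. With interpolation, it also gives $\|\varphi\|_s\lesssim b^{-s}\|g\|_0$. Thus $\|g\|_0\lesssim b^{-s}\|g\|_{-s}$.

Combining this with (S.11) and (S.12), we obtain

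$$\|g\|_{-s}\lesssim h^{s-D}[G_g]_h+h^s\|g\|_0\lesssim h^{s-D}[G_g]_h+A_2^{-s}\|g\|_{-s}.$$

The constants do not depend on $A_2$, so the last term can be absorbed. ∎

Fix such an $A_2$, so that $b\asymp h$. Let $\Pi$ be the $L_2(\Omega)$ projection onto $\mathcal S$. Extend it to measures by $(\Pi\omega)\varphi=\omega(\Pi\varphi)$.

**Lemma S4.** *Let $\omega=\mathbb P_N-\Pi\mathbb P_N$. Then*

$$\|\omega\|_{-s}+h^{s-D}[G_\omega]_h=O_p(h^{s-D/2}N^{-1/2}+h^{s+m}).$$

*Proof.* Write $\omega=\zeta+(f-\Pi f)$, where $\zeta\varphi=(\mathbb P_N-P)(\varphi-\Pi\varphi)$.

Polynomial approximation gives $\|\varphi-\Pi\varphi\|_0\lesssim h^t\|\varphi\|_t$ for $0\le t\le q$. By orthogonality, $\|f-\Pi f\|_{-t}\lesssim h^{t+m}$. The dual of the first bound in (S.11) is $\|G_g\|_{L_2(Q')}\lesssim\|g\|_{-D}$. With (S.11) and (S.12), it gives $[G_{f-\Pi f}]_h\lesssim h^{D+m}$. This deals with $f-\Pi f$.

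Next, $\|\varphi-\Pi\varphi\|_\infty\lesssim h^{s-D/2}\|\varphi\|_s$. For $s=D$ this is the Bramble–Hilbert lemma, and for $s=\alpha$ it follows from $H^\alpha\subset C^{1/2}$. So $\zeta$ is an average of independent centered Hilbert space elements of norm $O(h^{s-D/2})$. Therefore

$$\mathbb E\|\zeta\|_{-s}^2\lesssim h^{2s-D}/N.$$

The points $z_c$ depend on the data. To bound $[G_\zeta]_h$, it is enough to show that for each cube $c$,

$$\mathbb E\sup_{z\in c}|G_\zeta(z)|^2\lesssim h^D/N.\tag{S.13}$$

Let $E$ be the union of the cells within distance $b$ of $c$. There are $O(1)$ of them, and $P(E)\lesssim h^D$. The functions $1_E\sigma(z-\cdot)$ form a VC class with envelope $1_E$. Their projections are bounded combinations of $O(1)$ fixed bounded functions supported in $E$. The contribution of $E$ therefore satisfies (S.13).

For $z\in c$, $w\notin E$ and a multi-index $j$, Taylor's theorem gives

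$$\big|\partial_z^j\{(I-\Pi)\sigma(z-\cdot)\}(w)\big|\lesssim b^q|z-w|^{-q-|j|}.$$

Let $G^*$ be the contribution of $\Omega\setminus E$ to $G_\zeta$. Since $2q>D$, integration in $w$ gives $\mathbb E|\partial^jG^*(z)|^2\lesssim h^{D-2|j|}/N$. Sobolev embedding gives

$$\sup_c|G^*|^2\lesssim\sum_{|j|\le D}h^{2|j|-D}\int_c|\partial^jG^*|^2.$$

Taking expectations completes the proof of (S.13). ∎

We can now prove Theorem 2. Proposition 1(b) gives $|R_c-G_{\mathbb P_N}(z_c)|\le1/N$. The function $\Pi\mathbb P_N$ is feasible in Step 3, so

$$[G_{\widehat P-\Pi\mathbb P_N}]_h\lesssim[G_{\mathbb P_N-\Pi\mathbb P_N}]_h+1/N.$$

Apply Lemma S3 to $\widehat P-\Pi\mathbb P_N$, and then Lemma S4. The extra term $h^{s-D}/N$ is $O(h^{s-D/2}N^{-1/2})$, because $Nh^D\to\infty$. The triangle inequality finishes the proof. ∎

### S5 Proof of Theorem 3

Put $\|g\|_{(\lambda)}^2=\|g\|_0^2+\lambda\|g\|_m^2$. The function $f_\lambda[\omega]$ is the Riesz representer of $\omega$ for this norm. It is thus linear in $\omega$, and

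$$\|f_\lambda[\omega]\|_{(\lambda)}=\sup\{\omega g:\|g\|_{(\lambda)}\le1\}.$$

An integer $m>D/2$ satisfies $m\ge\alpha$. Interpolation and the Gagliardo–Nirenberg inequality give

$$\|g\|_\alpha\lesssim\lambda^{-\alpha/(2m)}\|g\|_{(\lambda)},\qquad \|g\|_\infty\lesssim\lambda^{-D/(4m)}\|g\|_{(\lambda)}.$$

By the second inequality and independence, $\mathbb E\|f_\lambda[\mathbb P_N-P]\|_0^2\lesssim N^{-1}\lambda^{-D/(2m)}$. The function $f_\lambda[P]$ minimizes $\|g-f\|_0^2+\lambda\|g\|_m^2$, so $\|f_\lambda[P]-f\|_0^2\le\lambda L^2$. This proves the first assertion.

By the first inequality and Theorem 2 with $s=\alpha$,

$$\|f_\lambda[\widehat P-\mathbb P_N]\|_0^2=O_p\big\{\lambda^{-(D+1)/(2m)}\,h\,(N^{-1}+h^{2m+D})\big\}.$$

Since $h\le\lambda^{1/(2m)}$, the second assertion follows.

Truncation to $[1/L,L]$ does not increase the $L_2$ error, and normalization in $y$ increases it by at most a constant factor. Both conditional densities lie in $[L^{-2},L^2]$, and the covariate density is at most $L$. Hence $\mathrm{SKL}+D_2^2\lesssim\|f_\lambda[\widehat P]-f\|_0^2$. Substituting the stated $\lambda$ gives the result. ∎

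### S6 Proof of Theorem 4

Take $s=D$ if $a>0$, and $s=\alpha$ if $a=0$. Put

$$\varepsilon_1=h^{s-D/2}N^{-1/2},\qquad \varepsilon_2=N^{-(m-s)/(2m+D)}.$$

The assumption on $n$ says that

$$(N\varepsilon_1\varepsilon_2)^2=h^{2s-D}N^{(2s+D)/(2m+D)}\to0.$$

In particular $h=o(N^{-1/(2m+D)})$. Theorem 2 then gives $\|\widehat P-\mathbb P_N\|_{-s}=O_p(\varepsilon_1)$.

Take $\lambda=N^{-2m/(2m+D)}$. From a countable dense subset of $\mathcal F_m$, choose $\widetilde f$ whose $L_2$ distance to $f_\lambda[\widehat P]$ is within $1/N$ of the minimum. This is a function of $Z$. Put $\varphi=\log(f/\widetilde f)$.

Theorem 3 gives $\|\varphi\|_0=O_p(N^{-m/(2m+D)})$. Composition with a smooth function preserves bounded sets of $H^m\cap L_\infty$, so $\|\varphi\|_m\lesssim1$. By interpolation, $\|\varphi\|_s=O_p(\varepsilon_2)$.

Choose $M_N\to\infty$ so slowly that $\varepsilon=M_N^2N\varepsilon_1\varepsilon_2\to0$. The events

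$$E_1=\{\|\widehat P-\mathbb P_N\|_{-s}\le M_N\varepsilon_1\},\qquad E_2=\{\|\varphi\|_s\le M_N\varepsilon_2\}$$

have probability tending to one, uniformly over $\mathcal F_m$. The event $E_1$ does not depend on $f$. For fixed $f$, the event $E_2$ depends only on $Z$. On their intersection,

$$\left|\sum_{i=1}^N\log\frac{f(W_i)}{\widetilde f(W_i)}-N\widehat P\varphi\right|=N|(\mathbb P_N-\widehat P)\varphi|\le\varepsilon.\tag{S.14}$$

Let $\mathsf K_0(\cdot\mid Z)$ be the conditional law of the sample given $Z$ under the uniform density. Under $f$, the conditional law given $Z$ and $E_1$ has density proportional to $1_{E_1}\prod_if(W_i)$ with respect to $\mathsf K_0(\cdot\mid Z)$.

Draw $R(Z)$ from the law whose density is proportional to $1_{E_1}\prod_i\widetilde f(W_i)$. If its normalizing constant is zero, choose $R(Z)$ arbitrarily. This rule does not depend on $f$.

For fixed $f$, the number $N\widehat P\varphi$ is determined by $Z$. By (S.14), when $E_2$ holds, the ratio of the two normalized densities lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Their total variation distance is then at most $2\varepsilon$. Conditioning on $E_1$ changes the true conditional law by $\Pr(E_1^c\mid Z)$. Averaging over $Z$ gives

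$$\mathrm{TV}\{\text{law of }R(Z),\,P^N\}\le\Pr(E_1^c)+\Pr(E_2^c)+2\varepsilon.$$

The right side tends to zero uniformly over $\mathcal F_m$. ∎

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Broadbent, D., Whiteley, N., Allison, R. and Lovett, T. (2025). Conditional distribution compression via the kernel conditional mean embedding. arXiv:2504.10139.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association* 91, 862–872.

Chen, Y. and Zhang, N. (2022). Density regression with conditional support points. arXiv:2206.06833.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X. and Oates, C. J. (2025). Stationary MMD points. arXiv:2505.20754.

Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

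Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *Journal of Machine Learning Research* 25.

Gong, A., Choi, K. and Dwivedi, R. (2024). Supervised kernel thinning. arXiv:2410.13749.

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Transactions on Information Theory* 64, 875–888.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Annals of Statistics* 25, 435–477.

Konen, D. (2025). PDE characterization of geometric distribution functions and quantiles. *Bernoulli* 31.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Mak, S. and Joseph, V. R. (2018). Support points. *Annals of Statistics* 46, 2562–2592.

Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.

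Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. *Proceedings of AISTATS*. arXiv:2011.04907.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114, 393–405.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* 113, 829–844.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik* 101, 729–748.
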